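# Measure Selection: Stochastic Representations and the Inevitability of Center of Mass

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what becomes of representation independence when a state space may be redescribed by a random mechanism. The answer is an axiomatic derivation of center of mass inference. On polytopes of strictly positive measures, center of mass is the only point-valued selection function that is invariant under such redescriptions and permits reasoning by cases. No continuity, second-order prior or objective function is assumed. We then show that this result can be reconciled with the axiomatic derivation of maximum entropy. A single selection function is center of mass on these polytopes, is maximum entropy on systems of equations, and satisfies the principles of independence and irrelevant information.

## 1 INTRODUCTION

Probabilistic knowledge often determines only a set $J$ of measures, from which a preferred subset $I(J)$ has to be selected. The two best known ways of doing so have a very different standing. Entropy maximization is singled out by rationality principles (Shore & Johnson 1980, Paris & Vencovská 1990). Center of mass is usually motivated by a uniform second-order distribution (see Landes & Masterton 2017), and it violates most of these principles.

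Jaeger (1998) argues that center of mass nevertheless captures something important. Told that a coin shows heads with probability in $[0.6,0.9]$, we are inclined to estimate $0.75$, and not $0.6$. He asks for formal conditions behind this inclination, and suggests as a first one that $I(J)$ lie in the relative interior of $J$. In a separate part of his paper he studies representation independence. There the two rules are on an equal footing: each has a representation independent variant, obtained by applying it on the coarsest partition $S_J$ of the state space that can express $J$.

These changes of representation are deterministic. Our question is what happens if a state of one representation only determines a *distribution* over the states of the other. It turns out that the two parts of Jaeger's paper then become one. Representation independence alone forces the estimate $0.75$. Together with a weak rule for case distinctions, which entropy maximization also obeys, it forces center of mass in every dimension (section 3). In section 4 we construct selection functions that meet these demands, and give a uniqueness theorem for one of them.

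Several earlier results are related. Halpern and Koller (2004) show that invariance under all conservative extensions of a knowledge base leaves essentially only entailment. Our principle is a fragment of theirs that admits point values. Jaeger (2003) studies measure selection under a different group of transformations, connected with Haldane's prior. The limit center of mass (see Paris 1994) is language invariant, but gives $0.6$ for the coin.

Betweenness conditions for unions of sets are known to yield averages with respect to *some* weights, given continuity or richness assumptions (Ahn 2008, Hamze Bajgiran & Owhadi 2021). Those results use domains closed under unions, which ours is not, and our condition on cases is weaker than betweenness. In convex geometry, centroids have been characterized within the theory of additive functionals (e.g. Schneider 1973). Affine equivariance alone leaves an infinite-dimensional family of centers (Meyer, Schütt & Werner 2015).

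## 2 PRINCIPLES FOR SELECTING FROM POLYTOPES

State spaces are finite, and $\Delta A\subseteq\mathbf R^A$ is the set of probability measures on $A$. A *constraint set* is a nonempty polytope $J\subseteq\Delta A$. It is *positive* if each of its elements gives positive probability to every state. It is *equational* if it is the intersection of $\Delta A$ with an affine subspace. Equational sets are the domain of the theorem of Paris and Vencovská (1990).

A *selection function* $I$ assigns a nonempty $I(J)\subseteq J$ to every constraint set, and commutes with renamings of states. We identify singletons with their elements. We write aff for the affine hull and ri for the relative interior.

The center of mass $cm(K)$ of a polytope $K$ is taken with respect to Lebesgue measure on $\operatorname{aff}K$. It lies in $\operatorname{ri}K$, and commutes with injective affine maps and Cartesian products. We put $I_{cm}(J)=cm(J)$, and let $I_{me}(J)$ be the element of $J$ of maximal entropy.

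The following principles are stated for point-valued $I$.

*Independence.* If $J\subseteq\Delta(B\times C)$ consists of all measures with marginals in $J^B$ and $J^C$, then $I(J)=I(J^B)\otimes I(J^C)$. This is Jaeger's strong independence. It implies his weak independence and irrelevant information principles. With $J^C=\Delta C$ it gives language invariance.

*Relativization.* If $B\subset A$, $0<t<1$, and
$$J=\{P\mid P(B)=t,\ P|B\in J^B,\ P|B^c\in J^{B^c}\},\tag{1}$$
then $I(J)|B=I(J^B)$. We follow Paris (1994) in fixing $P(B)$. Jaeger's version leaves it free, and we return to the difference in section 4.2.

*Obstinacy.* If $I(J)\in J'\subseteq J$, then $I(J')=I(J)$.

*Continuity.* If $J_k\to J$ in the Hausdorff metric, then $I(J_k)\to I(J)$.

Two further notions apply to set-valued $I$ as well. $I$ is *dimension independent* if adding a state of probability zero does not affect the selection. It is *representation independent* if $T(I(J))=I(T(J))$ whenever $T:\Delta A\to\Delta C$ is induced by a map $A\to C$ and $J=T^{-1}(T(J))$. This is an equivalent form of definition 4.3 in (Jaeger 1998).

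## 3 A DERIVATION OF CENTER OF MASS

### 3.1 ENCODINGS AND CASES

Suppose that each toss is made with a coin drawn from an urn, which contains coins of bias $0.55$ and coins of bias $0.95$. Let $w$ be the probability of drawing the second kind. The information $P(\mathit{heads})\in[0.6,0.9]$ now reads $w\in[1/8,7/8]$. This constraint is symmetric in the two kinds of coin, so every point-valued selection function infers $w=1/2$, and hence $P(\mathit{heads})=0.75$. Entropy maximization thus answers $0.6$ or $0.75$, depending on the description. The next definition excludes such behavior.

**Definition 3.1** Let $H\subseteq\Delta C$ be a constraint set. An *encoding* of $H$ is an affine map $T:\Delta A\to\Delta C$ whose range is a neighborhood of $H$ in $\Delta C$. A selection function is *encoding independent* if
$$T(I(T^{-1}(H)))=I(H)\tag{2}$$
for all $H$ and all encodings $T$ of $H$. It is encoding independent *on positive sets* if (2) holds whenever $H$ is positive.

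An affine map of this kind is a Markov kernel, $TP(c)=\sum_aP(a)T(c\mid a)$, and this formula extends it linearly to $\mathbf R^A$. The set $T^{-1}(H)\subseteq\Delta A$ need not be positive when $H$ is.

The neighborhood condition prevents a bound in $H$ from being absorbed into the choice of states. It cannot be weakened to $H\subseteq T(\Delta A)$. Urns with biases $(0.6,0.9)$ and $(0.6,0.6,0.9)$ both make our constraint vacuous, and symmetry would give $0.75$ for one and $0.7$ for the other. Nor can a point-valued function satisfy (2) for all $H$: take $H=\Delta C$ with $|C|=2$, and split one state in two. This is the familiar obstacle to atomicity (Paris 1994), and it is the reason for the restriction to positive sets.

A *cut* of a $d$-dimensional polytope $K$ is a pair $K^+,K^-$ of $d$-dimensional polytopes into which a hyperplane divides $K$.

**Definition 3.2** $I$ satisfies the *case principle* if, for every cut of a positive constraint set $H$,
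$$I(H)\subseteq\operatorname{aff}\bigl(I(H^+)\cup I(H^-)\bigr).$$

In words: if some random variable is inferred to have the same expected value in both cases, then it is inferred to have this value when we do not know which case holds. The principle says nothing about how the cases are weighted. $I_{cm}$ satisfies it. So does every obstinate point-valued function, and in particular $I_{me}$.

### 3.2 THE CHARACTERIZATION

**Theorem 3.3** Let $I$ be encoding independent on positive sets and satisfy the case principle. Suppose that $\operatorname{aff}I(S)\ne\operatorname{aff}S$ for one positive $d$-dimensional simplex $S\subseteq\Delta C$. Then $I(H)=cm(H)$ for all positive $d$-dimensional constraint sets $H\subseteq\Delta C$.

In particular, a point-valued function that satisfies the two principles agrees with $I_{cm}$ on all positive constraint sets.

Thus a function that draws even one new linear equation from one simplex is committed to center of mass for all positive sets of that dimension in $\Delta C$. The first step of the proof uses encoding independence only.

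**Lemma 3.4** Let $I$ be encoding independent on positive sets.

(a) If $\gamma$ is an affine automorphism of $\operatorname{aff}\Delta C$, and $H$ and $\gamma H$ are positive constraint sets, then $I(\gamma H)=\gamma I(H)$.

(b) For a positive simplex $S$, either $I(S)=cm(S)$ or $\operatorname{aff}I(S)=\operatorname{aff}S$.

**Proof:** (a) Choose a polytope $W$ that is a neighborhood of $H$ in $\operatorname{aff}\Delta C$, so small that $W\cup\gamma W\subseteq\Delta C$. Let $A$ be its vertex set, and put $TP=\sum_aP(a)a$. Then $T$ encodes $H$ and $\gamma T$ encodes $\gamma H$, with the same preimage $J$. Hence $I(\gamma H)=\gamma T(I(J))=\gamma I(H)$.

(b) Every permutation of the vertices of $S$ extends to such a $\gamma$, and so preserves $I(S)$. If a point of $I(S)$ has two different barycentric coordinates, the differences of its permuted copies include a nonzero multiple of every edge vector of $S$. Then $\operatorname{aff}I(S)=\operatorname{aff}S$. $\square$

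To go beyond simplices we use a purely geometric fact. The *axis* of a cut is the line through $cm(K^+)$ and $cm(K^-)$. The point $cm(K)$ lies strictly between these two points.

**Definition 3.5** The *constructible* polytopes form the smallest class that contains all simplices, and contains $K$ whenever $K$ has two cuts with distinct axes, all four of whose pieces are constructible.

For a quadrilateral, the two diagonals give the classical construction of the center of mass as the intersection of two lines. Tverberg (1974) showed that every polytope can be reduced to simplices by successive cuts. We need two cuts at each stage, and must keep their axes from coinciding.

**Theorem 3.6** Every polytope is constructible.

**Proof of theorem 3.3:** By lemma 3.4(b), $I(S)=cm(S)$. By (a), the same holds for all positive $d$-dimensional simplices in $\Delta C$. Now use induction along definition 3.5. If $I$ selects the center of mass of both pieces of a cut of $H$, the case principle confines $I(H)$ to the axis. Two distinct axes meet only in $cm(H)$. By theorem 3.6 the induction reaches every positive $d$-dimensional $H$. $\square$

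### 3.3 CONSTRUCTIBILITY OF POLYTOPES

**Proof of theorem 3.6:** We work with $d$-dimensional polytopes in $\mathbf R^d$. For a list of affine functions $\ell_1,\dots,\ell_n$, a *relation of type* $(p,q)$ is an identity
$$\sum_{j\in Y}b_j\ell_j=\sum_{i\in X}a_i\ell_i$$
with positive coefficients and disjoint index sets, where $|Y|=p$ and $|X|=q$.

Let $K=\{\ell_1\ge0,\dots,\ell_n\ge0\}$, with one inequality for each facet. All $\ell_k$ are positive in the interior, and no inequality follows from the others. So every nontrivial linear dependence among the $\ell_k$ is a relation with $p,q\ge2$. In particular, any three of them are linearly independent. If $K$ is not a simplex, then $n\ge d+2$ and relations exist. We call the lexicographically least triple $(n,p,q)$ the *rank* of $K$.

Assume that $K$ is a non-constructible polytope of least rank $(n,p,q)$. Then $2\le p\le q$, and we have:

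> $(*)$ A $d$-dimensional polytope is constructible if it is defined by $n$ inequalities satisfying a relation of type lexicographically smaller than $(p,q)$.

Indeed, such a polytope either has fewer than $n$ facets, or has $n$ facets and smaller rank.

Rescale and renumber so that $\sum_{j\in Y}\ell_j=\sum_{i\in X}\ell_i$ is a relation of type $(p,q)$, with $1,2\in X$ and $n-1,n\in Y$. We push the facet $\ell_n=0$ inwards. For $\sigma\in[0,1]^2$ let
$$\psi_\sigma=\ell_n-(1-\sigma_1)\ell_1-(1-\sigma_2)\ell_2,$$
$$K_\sigma=K\cap\{\psi_\sigma\ge0\},\qquad F_\sigma=K\cap\{\psi_\sigma=0\}.$$
Then $K_{(1,1)}=K$. The inequality $\ell_n\ge0$ is redundant in the definitions of $K_\sigma$ and $F_\sigma$, and
$$\psi_\sigma+\sum_{j\in Y\setminus\{n\}}\ell_j=\sigma_1\ell_1+\sigma_2\ell_2+\sum_{i\in X\setminus\{1,2\}}\ell_i.\tag{3}$$
Call $\sigma$ *singular* if $p=q=2$ and $\sigma=(0,0)$. In that case $\psi_\sigma=-\ell_{n-1}$.

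*Step 1: dimensions.* For nonsingular $\sigma$ we show that $\psi_\sigma$ is positive somewhere on $K$, so that $K_\sigma$ is $d$-dimensional.

If $p=2$, evaluate (3) in the relative interior of the facet $\ell_{n-1}=0$. If $p\ge3$ and $\psi_\sigma\le0$ on $K$, then by Farkas' lemma $-\psi_\sigma$ is a nonnegative combination of the $\ell_k$. (No constant term is needed, since for a polytope the constant $1$ is such a combination.) This gives a dependence in which $\ell_n$ has a positive coefficient and only $\ell_1,\ell_2$ can have negative ones, contradicting the minimality of $p$.

The set $F_\sigma$ is the facet $\ell_n=0$ if $\sigma=(1,1)$, and the facet $\ell_{n-1}=0$ if $\sigma$ is singular. In all other cases $\psi_\sigma$ is also negative somewhere on the facet $\ell_n=0$, so $F_\sigma$ meets the interior of $K$. Thus $F_\sigma$ always has dimension $d-1$. All $\ell_k$ with $k<n$ are positive on $\operatorname{ri}F_\sigma$, except for $\ell_{n-1}$ when $\sigma$ is singular.

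*Step 2: a grid of cuts.* Fix an integer $N$, and let $\sigma\in\{1/N,2/N,\dots,1\}^2$. For $i=1,2$, let $\sigma^i$ be $\sigma$ with its $i$th coordinate lowered by $1/N$. The hyperplane $\psi_\sigma=\ell_i/N$ divides $K_\sigma$ into $K_{\sigma^i}$ and
$$D_i=K_\sigma\cap\{\psi_\sigma\le\ell_i/N\}.$$
Both are $d$-dimensional by step 1, since $\sigma^i\ne(0,0)$ and $\ell_i>0$ on $\operatorname{ri}F_\sigma$.

Put $\chi=\ell_1/N-\psi_\sigma$. Then $D_1$ is defined by the $n$ inequalities $\chi,\psi_\sigma,\ell_2,\dots,\ell_{n-1}\ge0$, and (3) becomes
$$\sum_{j\in Y\setminus\{n\}}\ell_j=N\sigma_1\chi+(N\sigma_1-1)\psi_\sigma+\sigma_2\ell_2+\sum_{i\in X\setminus\{1,2\}}\ell_i.$$
The coefficients are nonnegative and the left side has $p-1$ terms. By $(*)$, $D_1$ is constructible, and likewise $D_2$.

If exactly one coordinate of $\tau\in[0,1]^2$ is zero, then (3) for $\tau$ has type $(p,q-1)$, so $K_\tau$ is constructible too.

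Suppose that for some $N$ the points $cm(K_\sigma),cm(D_1),cm(D_2)$ are non-collinear at every grid point $\sigma$. Then the two cuts always have distinct axes. Induction on $\sigma_1+\sigma_2$ shows that all $K_\sigma$ on the grid are constructible, including $K$, a contradiction.

Hence for every $N$ there is a grid point $\sigma=\sigma(N)$ at which the three points are collinear. Pass to a subsequence with $\sigma\to\bar\sigma$, and put $F=F_{\bar\sigma}$. All integrals below are over $F$.

*Step 3: thin layers.* Along the subsequence, let $r>0$ tend to $0$. Let $\mu=\mu_1\ell_1+\mu_2\ell_2$, where $0\le r\mu_i\le\sigma_i$ and the coefficients converge to a nonzero pair, giving a limit $\bar\mu$. For $D=K_\sigma\cap\{\psi_\sigma\le r\mu\}$ we claim that
$$cm(D)\to\frac{\int x\,\bar\mu}{\int\bar\mu},\qquad\frac{\psi_\sigma(cm(D))}{r}\to\frac{\int\bar\mu^2}{2\int\bar\mu}.\tag{4}$$

Use the affine coordinates $(x,s)$, where $x$ is the projection onto $\operatorname{aff}F$ along a fixed transversal direction, and $s=\psi_\sigma/r$. They are well defined for large $N$, and in them the sets $D$ are uniformly bounded. The point with coordinates $(x,s)$ tends to $x$, uniformly for bounded $(x,s)$.

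The set $D$ is given by $0\le s\le\mu$ and $\ell_k\ge0$ for $k<n$. If $\bar\sigma$ is singular we may omit $\ell_{n-1}\ge0$, because by (3) it says $\psi_\sigma\le\sigma_1\ell_1+\sigma_2\ell_2$, which follows from the rest. By step 1, none of the remaining $\ell_k$ vanishes identically on $\operatorname{aff}F$. So the indicator of $D$ converges almost everywhere to that of
$$\{(x,s)\mid x\in F,\ 0\le s\le\bar\mu(x)\}.$$
This set has positive volume, and dominated convergence gives (4).

*Step 4: the contradiction.* Let $m_i=\int\ell_i$ and $z_i=\int x\,\ell_i/m_i$. With $r=1/N$ and $\mu=\ell_i$, (4) gives
$$cm(D_i)\to z_i,\qquad N\psi_\sigma(cm(D_i))\to\frac{\int\ell_i^2}{2m_i}.\tag{5}$$

We have $z_1\ne z_2$. Otherwise $h=\ell_1/m_1-\ell_2/m_2$ would be orthogonal on $F$ to all affine functions, including itself. Then $h$ would vanish on $F$ and be a multiple of $\psi_{\bar\sigma}$, making $\ell_1,\ell_2,\ell_n$ dependent.

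For large $N$, collinearity therefore means that
$$cm(K_\sigma)=\alpha_1cm(D_1)+\alpha_2cm(D_2),\qquad\alpha_1+\alpha_2=1,\tag{6}$$
with bounded $\alpha_i$. By (5), $\psi_\sigma(cm(K_\sigma))\to0$. If $\bar\sigma$ is nonsingular this is impossible, since $K_{\bar\sigma}$ is $d$-dimensional and the limit is $\psi_{\bar\sigma}(cm(K_{\bar\sigma}))>0$.

Now let $\bar\sigma$ be singular, and put $r=\sigma_1+\sigma_2$. Pass to a subsequence with $\sigma_i/r\to\theta_i$ and $1/(Nr)\to\eta$. Then $\theta_1+\theta_2=1$ and $0\le\eta\le\min(\theta_1,\theta_2)$. By (3), $K_\sigma$ is itself a thin layer, with $\mu_i=\sigma_i/r$ and $\bar\mu=\theta_1\ell_1+\theta_2\ell_2$.

Put $M=\theta_1m_1+\theta_2m_2$. By (4), $cm(K_\sigma)\to(\theta_1m_1z_1+\theta_2m_2z_2)/M$, so $\alpha_i\to\theta_im_i/M$. Apply $\psi_\sigma/r$ to (6) and take limits using (4) and (5). After multiplication by $2M$ this yields
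$$\int(\theta_1\ell_1+\theta_2\ell_2)^2=\eta\theta_1\int\ell_1^2+\eta\theta_2\int\ell_2^2.$$
The left side is positive, so $\eta>0$ and both $\theta_i$ are positive. But then the left side is strictly greater than $\theta_1^2\int\ell_1^2+\theta_2^2\int\ell_2^2$, which is at least the right side. $\square$

## 4 CENTER OF MASS WITH MAXIMUM ENTROPY

### 4.1 ENCODING INDEPENDENT SELECTION FUNCTIONS

We have not yet shown that the hypotheses of theorem 3.3 can be met. $I_{cm}$ itself does not meet them: adding an unused variable is an encoding, and changes its estimate for the coin. We have to discard the directions about which $J$ is silent before taking the center of mass. This follows the idea of Jaeger's partition $S_J$, with a linear quotient in place of a partition.

The *support* $A_J$ of $J$ is the set of states that have positive probability under some element of $J$. Call $P\in J$ *proper* if it is positive on $A_J$. All points of $\operatorname{ri}J$ are proper.

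**Definition 4.1** A vector $u\in\mathbf R^A$ is *free* for $J$ if for every proper $P\in J$ there is an $\epsilon>0$ with $P\pm\epsilon u\in J$. The set of free vectors is $L_J$.

By convexity $L_J$ is a linear subspace. Its elements have coordinate sum zero and vanish outside $A_J$.

**Lemma 4.2** (a) $(J+L_J)\cap\Delta A=J$.

(b) If $J$ is positive, $L_J=\{0\}$. If $J$ is equational, $L_J$ is the direction space of $\operatorname{aff}J$.

**Proof:** (a) Let $P\in J$, $u\in L_J$ and $Q=P+u\in\Delta A$. Take a proper $R$ and $0<\epsilon<1$. The segment from $(1-\epsilon)P+\epsilon R$ to $(1-\epsilon)Q+\epsilon R$ has direction $u$, and consists of measures positive on $A_J$. Its intersection with $J$ is nonempty and closed. It is also relatively open, because $u$ is free. So the segment lies in $J$, and $\epsilon\to0$ gives $Q\in J$.

(b) In a positive set every point is proper, including a maximizer of $\langle u,\cdot\rangle$. So no $u\ne0$ is free. In an equational set, a proper point can be moved a little in any direction of $\operatorname{aff}J$. $\square$

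**Definition 4.3** Let $\pi_J:\mathbf R^A\to\mathbf R^A/L_J$ be the quotient map. Define
$$\hat I(J)=\{P\in J\mid\pi_JP=cm(\pi_JJ)\},\qquad I^*(J)=I_{me}(\hat I(J)).$$

Both are dimension independent selection functions, and $I^*$ is point-valued. By lemma 4.2(a), $\hat I(J)$ is the equational set $(P+L_J)\cap\Delta A$, for any of its elements $P$.

**Example 4.4** Let $J$ say that the expected score of a die lies in $[4,5]$. The partition $S_J$ consists of singletons, so Jaeger's construction changes neither $I_{me}$ nor $I_{cm}$. The space $L_J$, however, has dimension four: it consists of all shifts of mass that preserve the expectation. So $\pi_JJ$ is the interval $[4,5]$, and $\hat I(J)$ says exactly that the expectation is $4.5$. Then $I^*(J)$ is the distribution $P(i)\propto e^{\lambda i}$ with this expectation. Entropy maximization alone infers the expectation $4$.

**Theorem 4.5** $\hat I$ is encoding independent and representation independent. $I^*$ is encoding independent on positive sets. Both satisfy the case principle.

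**Proof:** Let $T$ encode $H\subseteq\Delta C$, and let $J=T^{-1}(H)$. Let $A'$ consist of the states $a$ for which $T(\cdot\mid a)$ is concentrated on the support $C_H$. Then $J\subseteq\Delta A'$ and $T(\Delta A')=T(\Delta A)\cap\Delta C_H$. By dimension independence we may therefore assume $C_H=C$ and $A'=A$.

Now $T$ maps $\operatorname{ri}\Delta A$ onto the interior of $T(\Delta A)$ in $\operatorname{aff}\Delta C$. This interior consists of strictly positive measures, and contains all proper elements of $H$. Hence $A_J=A$, and $T$ maps the proper elements of $J$ onto those of $H$.

For proper $P$, a vector $u$ of sum zero and small $\epsilon$, we have $P\pm\epsilon u\in J$ iff $TP\pm\epsilon Tu\in H$. As $T$ preserves coordinate sums,
$$L_J=\{u\mid Tu\in L_H\}.\tag{7}$$
So $T$ induces an injective linear map of the quotients. It takes $\pi_JJ$ onto $\pi_HH$, and hence center of mass to center of mass. Thus $\hat I(J)=T^{-1}(\hat I(H))$, which gives (2).

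A map $A\to C$ with image $C'$ induces an encoding of every constraint set in $\Delta C'$. With dimension independence, this gives representation independence.

For positive $H$, lemma 4.2(b) gives $\hat I(H)=I^*(H)=cm(H)$. This yields the case principle. Since $I^*(J)\in\hat I(J)$, it also yields (2) for $I^*$. $\square$

The proof of encoding independence works equally well with the average of the vertices in place of $cm$. So the case principle cannot be omitted from theorem 3.3. Neither can encoding independence, as $I_{me}$ shows.

**Theorem 4.6** $I^*$ agrees with $I_{cm}$ on positive sets and with $I_{me}$ on equational sets. It satisfies independence and relativization, and $I^*(J)\in\operatorname{ri}J$ for all $J$.

**Proof:** The first statement follows from lemma 4.2(b).

For independence we may assume that $J^B$ and $J^C$ have full support. A vector $u\in\mathbf R^{B\times C}$ is free for $J$ iff its marginals are free for $J^B$ and $J^C$. The condition is sufficient because proper measures have proper marginals. It is necessary because products of proper measures are proper.

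Marginalization thus identifies $\pi_JJ$ with $\pi_{J^B}J^B\times\pi_{J^C}J^C$. So $\hat I(J)$ consists of all measures with marginals in $\hat I(J^B)$ and $\hat I(J^C)$. By subadditivity of entropy, its element of maximal entropy is $I^*(J^B)\otimes I^*(J^C)$.

A set of the form (1) is the Cartesian product $tJ^B\times(1-t)J^{B^c}$. Its elements are proper iff both conditionals are, so $L_J=L_{J^B}\times L_{J^{B^c}}$. Hence $\hat I(J)=t\hat I(J^B)\times(1-t)\hat I(J^{B^c})$. Entropy is maximized separately on the two factors, which gives relativization.

Finally, $\pi_J(\operatorname{ri}J)=\operatorname{ri}\pi_JJ$, so $\hat I(J)$ contains some $Q\in\operatorname{ri}J$. The point $R=I^*(J)$ is proper, since otherwise entropy would increase with infinite slope from $R$ towards $Q$. As $R-Q$ is free, $R+\epsilon(R-Q)\in J$ for some $\epsilon>0$. Hence $R\in\operatorname{ri}J$. $\square$

| | Encoding independence on positive sets | Cases | Interior | Independence, irrelevant information | Relativization (1) | Obstinacy | Continuity |
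|---|---|---|---|---|---|---|---|
| $I_{me}$ | − | + | − | + | + | + | + |
| $I_{cm}$ | − | + | + | − | + | − | − |
| $I^*$ | + | + | + | + | + | − | − |

Table 1: Properties of Three Point-Valued Selection Functions

### 4.2 TRADEOFFS AND UNIQUENESS

Table 1 compares $I^*$ with the two classical rules. Its two failures are unavoidable.

**Theorem 4.7** A point-valued selection function that is encoding independent on positive sets is neither obstinate nor continuous.

**Proof:** By lemma 3.4(b) it selects the center of mass of every positive simplex. For the coin it selects $0.75$ from $[0.6,0.9]$, but $0.825$ from $[0.75,0.9]$. If a positive triangle with vertices $P,Q,Q'$ collapses through $Q'\to Q$, the selected point tends to $(P+2Q)/3$, whereas $(P+Q)/2$ is selected from the limit. $\square$

Restricted forms of both principles survive. Call a point-valued $I$ *weakly obstinate* if
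$$I\bigl((I(J)+L_J)\cap\Delta A\bigr)=I(J).$$
This says that nothing changes when we learn that the quantities constrained by $J$ have exactly the inferred values. Call $I$ *weakly continuous* if $I(J_k)\to I(J)$ whenever $J_k\to J$ with $\operatorname{aff}J_k=\operatorname{aff}J$ and $L_{J_k}=L_J$.

**Theorem 4.8** $I^*$ is the only point-valued, dimension independent selection function that

1. is encoding independent on positive sets and satisfies the case principle,
2. is weakly obstinate and weakly continuous, and
3. agrees with $I_{me}$ on equational sets.

**Proof:** Fix $J$, and write $\pi=\pi_J$, $z=cm(\pi J)$ and $R=I^*(J)$.

Weak obstinacy of $I^*$ holds because $\hat I(J)$ is equational. For weak continuity, let $J_k$ be as in the definition. The polytopes $\pi J_k$ converge to $\pi J$ and have the same affine hull, so $z_k=cm(\pi J_k)\to z$. Choose $Q_k\in\operatorname{aff}J$ with $\pi Q_k=z_k$ and $Q_k\to R$. Since $R$ is proper, $Q_k\in\Delta A$ for large $k$, and then $Q_k\in\hat I(J_k)$ by lemma 4.2(a). Every limit point of $I^*(J_k)$ therefore lies in $\hat I(J)$ and has at least the entropy of $R$. So it equals $R$. The other properties of $I^*$ were shown above.

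Conversely, let $I$ have the stated properties. We may assume $A_J=A$. Let $\Pi=\pi(\Delta A)$. Since $R$ is strictly positive, $z=\pi R\in\operatorname{ri}\Pi$. For $k\ge2$ put
$$K_k=z+(1-1/k)(\pi J-z)\subseteq\operatorname{ri}\Pi,\qquad J_k=\{P\in\Delta A\mid\pi P\in K_k\}.$$
Choose a state space $C$ and an affine bijection $\beta:\operatorname{aff}\Pi\to\operatorname{aff}\Delta C$ with $\beta\Pi\subseteq\Delta C$. Then $\beta\pi$ is an encoding of the positive set $\beta K_k$, with preimage $J_k$.

By (2) and theorem 3.3, $\pi I(J_k)=cm(K_k)=z$. By (7), $L_{J_k}=L_J$. Weak obstinacy and condition 3 now give
$$I(J_k)=I(\hat I(J))=I_{me}(\hat I(J))=R.$$
Finally, $R+(1-1/k)(J-R)\subseteq J_k\subseteq J$. So $J_k\to J$ with the same affine hull, and weak continuity gives $I(J)=R$. $\square$

One further cost should be recorded. $I^*$ does not satisfy Jaeger's version of relativization, in which $P(B)$ is unconstrained. On two states it selects $(3/4,1/4)$ from $\{p_1\ge p_2\}$. For $J=\{p_1\ge p_2,\ p_3\ge p_4\}$ on four states, $\pi_JJ$ is the triangle $x,y\ge0$, $x+y\le1$ in the coordinates $x=p_1-p_2$ and $y=p_3-p_4$. Hence $I^*(J)=(5,1,5,1)/12$, whose conditional on the first two states is $(5/6,1/6)$. That version of the principle is thus incompatible with the conditions of theorem 4.8.

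## 5 CONCLUSION

Under deterministic changes of representation, neither maximum entropy nor center of mass has the advantage. Under stochastic ones, center of mass is the only point-valued rule on positive constraint sets that is invariant and permits reasoning by cases. On these sets, Jaeger's requirement of selecting from the interior is a consequence of the two principles, and needs no assumption about how the constraints were generated.

This does not conflict with the characterization of maximum entropy for equational knowledge. The function $I^*$ uses center of mass to fix the quantities that our knowledge bounds, and maximum entropy for everything it leaves unmentioned. In this way it keeps the independence and irrelevant information principles that center of mass violates.
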